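\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Rank Transition and Gaussian Limits of\\ Random Walk Node Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Random walk node embeddings can be computed from a convex program for their Gram matrix, in which a nuclear norm budget $\nu n$ replaces the embedding dimension. Lin, Sussman, and Ishwar proved that, for large budgets, the solution has rank $1$ on the expected graph of a Stochastic Block Model (SBM) with two balanced communities. This paper studies the rank on the random graph itself, for any fixed number $K$ of communities, any fixed window size, and degrees down to the connectivity threshold. We prove that there is a sharp transition at a critical budget $\nu_*$. Below it, the rank is at most $K-1$ with high probability. Above it, the rank diverges. In the linear degree regime we determine its order: it is $\Theta((\nu-\nu_*)^{3/5}n^{7/10})$ for budgets up to a small multiple of $\sqrt n$, and it is $\Theta(n)$ when there is no budget. Below the transition we also prove that the embedding vectors are asymptotically Gaussian, with an explicit covariance, under a condition that holds for all two-community and planted partition models. Finally, we prove the conjecture of Lin, Sussman, and Ishwar on the expected graph with a small budget.
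\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{network} becomes accessible to ordinary multivariate methods once each of its nodes has been assigned a vector. How many coordinates these vectors need, and how they scatter around their ideal positions, are two basic questions about any such assignment.

{\bf Random walk embeddings} \cite{deepwalk,node2vec,vec} choose the vectors by minimizing a logistic loss. The loss rewards large inner products between nodes that occur close together in random walks, and it penalizes large inner products between independently drawn nodes. It depends on the vectors only through their Gram matrix, or Grammian, whose rank is the number of coordinates actually used.

{\bf Grammian relaxations} replace the bound on this rank by a convex bound on the nuclear norm. Lin, Sussman, and Ishwar \cite{lsi} introduced such a program, NucGramErgoVEC. Their main structural theorem \cite[Theorem~3]{lsi} says that, on the \emph{expected} graph of an SBM with two balanced communities, the positive semidefinite minimizer has rank $1$. They remarked that this should fail for a sampled graph. Their simulations nevertheless produced one-dimensional embeddings for small budgets, and clusters of Gaussian appearance. They left the theory for sampled graphs open.

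Later work has shown that Grammians learned from sampled graphs are close to a low-rank matrix in mean square \cite{da,davison,dmw}. Closeness does not determine the rank. As we show, the solution converges to a matrix of bounded rank on both sides of a critical budget, while its own rank jumps from at most $K-1$ to a power of $n$ in the linear degree regime.

{\bf Contributions:} We extend the rank theorem of \cite{lsi} from the expected two-community graph to sampled $K$-community graphs, and we locate the budget at which it breaks down (Theorem~\ref{thm:rank}). In the linear degree regime we give upper and lower bounds of the same order for the rank beyond that budget. We prove a central limit theorem for the embedding vectors in the low-rank phase (Theorem~\ref{thm:clt}). We also settle Conjecture~1 of \cite{lsi} (Proposition~\ref{prop:conj}). To our knowledge, neither the exact rank nor the limiting distribution of the fluctuations was previously known for minimizers of this loss on a random graph.

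{\bf Paper organization:} Section~\ref{sec:background} reviews earlier work and defines the program and the graph model. Section~\ref{sec:results} states the results and explains the ideas behind them. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\noindent{\bf Notation:} We write $\sigma(t)=\ln(1+e^{-t})$ and $s(t)=1/(1+e^{-t})$, and apply these functions to matrices entrywise. The entrywise product is $\circ$, the trace inner product is $\ip{\cdot}{\cdot}$, and $\mathbb S^n_+$ is the positive semidefinite cone. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$, and $\|\cdot\|_{\max}$ are the operator (or Euclidean), Frobenius, nuclear, entrywise $\ell_1$, and entrywise maximum norms. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

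\section{Background and related work}\label{sec:background}

We first describe the closest results and the tools that we borrow. We then fix the objective and the model.

\subsection{Theory of random walk node embeddings}

One line of work replaces the logistic loss by a truncated factorization of its unconstrained minimizer \cite{qiu}. Community recovery guarantees for that method are given in \cite{zhangtang,barot}. There the rank is an input to the algorithm.

Minimizers of the logistic loss itself were studied by Davison and Austern \cite{da}, Davison \cite{davison}, and Davison, Morgan, and Ward \cite{dmw}, with sampling weights that differ in detail from ours. These papers constrain the embedding vectors to a bounded set and take the average degree $\Delta$ much larger than $\ln n$. The closest to our work is \cite{davison}, which treats a penalty of nuclear norm type. It shows that the \emph{limiting} Grammian of a $K$-block model has rank at most $K$, and that the learned Grammian is within $o_P(1)$ of a low-rank matrix in mean square. In \cite{dmw} the mean squared error in dimension $d$ is bounded by $O_P((\max\{\ln n,d\}/\Delta)^{1/2})$. Harker and Bhaskara \cite{hb1,hb2} proved clustering and convergence guarantees for DeepWalk on block models. Central limit theorems are known for spectral embeddings \cite{athreya,tangpriebe}, and exactly low-rank solutions are known for community detection programs with a linear objective \cite{hwx}.

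Several of our tools come from elsewhere. A rank-deficient minimizer of a factored problem solves the corresponding convex problem; this principle goes back to \cite{bm,journee}. The use of a factored problem to analyze a noisy nuclear norm program appears in \cite{chen}. Grothendieck's inequality was applied to sparse block models in \cite{gv}. Covering numbers of algebraic varieties in terms of their degree are studied in \cite{zk}. A fractional power law for the rank of a semidefinite optimum, with exponent $2/5$, has been predicted in physics for vector spin glasses \cite{am}.

\subsection{NucGramErgoVEC: the convex embedding objective}

Let $A$ be the adjacency matrix of a connected graph on $[n]=\{1,\dots,n\}$. Let $d_i$ be the degrees, $D=\diag(d_i)$, $\vol=\sum_i d_i$, $W=D^{-1}A$, and $\pi_i=d_i/\vol$. Fix a window size $w\ge1$ and a negative sampling rate $k\ge1$. By \cite[Theorem~1]{lsi}, the ergodic limits of the positive and negative pair counts are $w/n^2$ times the entries of the symmetric matrices
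\begin{equation}\label{eq:PQ}
P=n^2\diag(\pi)\,\theta(W),\qquad Q=kn^2\pi\pi^\top,\qquad\text{where }\ \theta(\lambda)=\frac1w\sum_{v=1}^w\lambda^v .
\end{equation}

\begin{definition}[NucGramErgoVEC optimization problem \cite{lsi}]\label{def:prog}
For a budget $\nu\in(0,\infty]$,
\[
\widehat X_\nu=\argmin_{X\in\mathbb S^n_+,\ \|X\|_*\le\nu n} f(X),\qquad
f(X)=\sum_{i,j}\big[P_{ij}\,\sigma(X_{ij})+Q_{ij}\,\sigma(-X_{ij})\big].
\]
\end{definition}

The function $f$ is strictly convex and is coercive on $\mathbb S^n_+$, so the minimizer exists and is unique. The gradient of $f$ is
\[
G(X)=Q\circ s(X)-P\circ s(-X).
\]
Since $\|X\|_*=\tr X$ on $\mathbb S^n_+$, a feasible $X$ is optimal if and only if there is a multiplier $\mu\ge0$ such that
\begin{equation}\label{eq:kkt}
S:=G(X)+\mu nI\succeq0,\qquad SX=0,\qquad \mu=0\ \text{ unless }\ \tr X=\nu n .
\end{equation}
The first two conditions say that $X$ minimizes $f(X)+\mu n\tr X$ over $\mathbb S^n_+$.

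\subsection{Stochastic Block Model}

Node $i$ has a deterministic label $y_i\in[K]$, and block $a$ has $\gamma_an$ nodes. Distinct nodes $i,j$ are joined independently with probability $\rho B_{y_iy_j}$. Put $\delta_a=\sum_bB_{ab}\gamma_b$ and scale $B$ so that $\sum_a\gamma_a\delta_a=1$. Then $\Delta=n\rho$ is asymptotically the average degree. The following assumption is in force for all results on sampled graphs.

\begin{assumption}\label{ass}
The number $K\ge2$, the proportions $\gamma_a>0$, and the symmetric matrix $B$, whose entries are positive, do not depend on $n$. The sequence $\rho=\rho_n$ has a limit $\rho_\infty\ge0$ with $\rho_\infty\max_{a,b}B_{ab}<1$, and
\[
\liminf_{n\to\infty}\ \frac{\Delta\min_a\delta_a}{\ln n}>1 .
\]
\end{assumption}

The last condition places the model above the connectivity threshold. It allows logarithmic degrees. The \emph{linear regime} is the case of constant $\rho$.

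\section{Analytical framework and results}\label{sec:results}

Rank is unstable under small perturbations, so it cannot be read off from an approximation of $\widehat X_\nu$. We work instead with the matrix $S$ in \eqref{eq:kkt}, whose kernel contains the range of $\widehat X_\nu$. We proceed in three stages.
\begin{itemize}
\item[(1)] \emph{Population problem.} A noiseless version of the program defines the critical budget (Section~\ref{sec:pop}).
\item[(2)] \emph{Rank.} Below that budget the multiplier dominates the sampling noise. Above it, the spare budget is spent on the extreme eigenvectors of the noise (Section~\ref{sec:rank}).
\item[(3)] \emph{Fluctuations.} In the low-rank phase the equation $SX=0$ can be linearized row by row (Section~\ref{sec:clt}).
\end{itemize}

\subsection{Embeddings of expected graphs and the critical budget}\label{sec:pop}

A vector or matrix is \emph{block-constant} if its entries depend only on the labels of their indices. We index the values of such a matrix by pairs $a,b\in[K]$. Let $\bar A_{ij}=\rho B_{y_iy_j}$ for all $i,j$, including $i=j$. A bar denotes the version of an object computed from $\bar A$, as in $\bar W,\bar P,\bar Q,\bar f,\bar G,\bar X_\nu,\bar\mu,\bar S$. With the $K\times K$ transition matrix $T_{ab}=B_{ab}\gamma_b/\delta_a$, we have
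\[
\bar P_{ab}=\frac{\delta_a}{\gamma_b}\,\theta(T)_{ab}>0,\qquad \bar Q_{ab}=k\delta_a\delta_b .
\]

\begin{definition}[Critical budget and population ranks]
Let $\nu_*=\tr(\bar X_\infty)/n$. For $0<\nu<\nu_*$, let $r_\nu=\rank\bar X_\nu$ and $r_\nu^+=\dim\ker\bar S$.
\end{definition}

\begin{proposition}[Population solution]\label{prop:pop}\hfill
\begin{enumerate}
\item $\bar X_\nu$ is block-constant, and its $K\times K$ matrix of values $M=M_\nu$ does not depend on $n$. We have $\nu_*>0$ if and only if $B$ has at least two positive eigenvalues.
\item For $0<\nu<\nu_*$, the multiplier $\bar\mu$ is unique and positive. The numbers $\bar\mu,r_\nu,r_\nu^+$ do not depend on $n$, and $1\le r_\nu\le r_\nu^+\le K-1$.
\item For $0<\nu<\nu_*$, we have $r_\nu=r_\nu^+=K-1$ if $K=2$. The same holds for planted partition models, in which the blocks have equal size and $B$ has one diagonal value and one off-diagonal value.
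\end{enumerate}
\end{proposition}

The expected graph in \cite{lsi} has no loops. The next result solves the program on that graph, at every size, for the budgets that \cite{lsi} left as a conjecture.

\begin{proposition}[Conjecture 1 of \cite{lsi}]\label{prop:conj}
Take two blocks of $m\ge2$ nodes, with sign vector $\chi\in\{\pm1\}^{2m}$. Give weight $p$ to pairs of distinct nodes in the same block and weight $q\ge0$ to pairs in different blocks, where $(m-1)p>mq$. Put
\[
\lambda=\frac{(m-1)p-mq}{(m-1)p+mq},\qquad \nu_1=\ln\frac{k+1+\theta(\lambda)}{k+1-\theta(\lambda)} .
\]
For every $\nu\in(0,\infty]$, the solution for this weighted graph is $\min\{\nu,\nu_1\}\,\chi\chi^\top$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:pop}. The case $\nu\ge\nu_1$ is due to \cite{lsi}. The same calculation shows that, for two balanced communities, $\nu_*$ is given by the formula for $\nu_1$ with $\lambda=(p-q)/(p+q)$.

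\subsection{Rank of the Grammian of SBM random graphs}\label{sec:rank}

We can now state the main result.

\begin{theorem}[Rank transition]\label{thm:rank}
Under Assumption~\ref{ass}, each of the following holds with high probability.
\begin{enumerate}
\item Subcritical budgets: For fixed $0<\nu<\nu_*$,
\[
r_\nu\le\rank\widehat X_\nu\le r_\nu^+\le K-1,\qquad \|\widehat X_\nu\|_{\max}\le C,\qquad \frac1{n^2}\|\widehat X_\nu-\bar X_\nu\|_F^2\le\frac C\Delta .
\]
\item Supercritical budgets: For fixed $\nu_*<\nu<\infty$,
\[
\rank\widehat X_\nu\ge c\,\Delta^{1/16},\qquad\text{although}\qquad \frac1{n^2}\|\widehat X_\nu-\bar X_\infty\|_1\le C\Delta^{-1/4}.
\]
\item Order of the rank: In the linear regime, for every $\tau_0>0$ there are constants $c_0,c,C>0$ such that
\[
c\,(\nu-\nu_*)^{3/5}\,n^{7/10}\ \le\ \rank\widehat X_\nu\ \le\ C\,(\nu-\nu_*)^{3/5}\,n^{7/10}
\]
simultaneously for all $\nu$ with $\tau_0\le\nu-\nu_*\le c_0\sqrt n$.
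\item Large or infinite budgets: In the linear regime, there are constants $C_1,c>0$ such that $\rank\widehat X_\nu\ge cn$ for all $C_1\sqrt n\le\nu\le\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For Part~1, we minimize the Lagrangian over embeddings of dimension $K$. Nodes of one block solve nearly the same strongly convex problem, so the minimizer is nearly block-constant. Jensen's inequality then prevents it from using all $K$ dimensions. A minimizer with an unused dimension solves the convex program.

The exponent in Part~3 comes from the following balance. Let $\tau=\nu-\nu_*$, and spread the spare trace $\tau n$ over the top $m$ eigenvectors of the noise. Compared with using only the top eigenvector, this loses about $\tau n^{3/2}(m/n)^{2/3}$ in the linear term of $f$. It also costs about $(\tau n)^2/m$ in curvature. The two amounts agree at $m=\tau^{3/5}n^{7/10}$. The upper bound on the rank follows from this comparison and the Hoffman--Wielandt inequality. The lower bound needs more, because the logistic loss has almost no curvature at large entries. We delete those entries and prove a uniform bound on the correlation of the noise with low-rank matrices from which entries have been deleted.

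Parts 1 and 2, together with Proposition~\ref{prop:pop}, give the following consequences.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, with high probability:
\begin{enumerate}
\item For two communities of any proportions with $\det B>0$, the rank of $\widehat X_\nu$ is exactly $1$ for fixed $\nu<\nu_*$, and it diverges for fixed finite $\nu>\nu_*$.
\item For any $K$ and fixed $\nu<\nu_*$, the matrix $\widehat X_\nu$ also solves the nonconvex problem obtained by adding the constraint $\rank X\le d$ to Definition~\ref{def:prog}, for every $d\ge K-1$.
\end{enumerate}
\end{corollary}

The experiment in \cite[Section~5.1]{lsi} has $w=8$, $k=5$, and $(p-q)/(p+q)=7/11$, which give $\nu_*\approx0.071$. A second dimension was seen there to appear between $\nu=0.054$ and $\nu=0.072$, at $n=200$.

\subsection{Gaussian limits of the embedding vectors}\label{sec:clt}

Fix $0<\nu<\nu_*$ with $r_\nu=r_\nu^+=:r$. Write $M_{ab}=x_a^\top x_b$ with $x_a\in\R^r$, and let $\bar U\in\R^{n\times r}$ have rows $x_{y_i}^\top$. By Theorem~\ref{thm:rank}, with high probability $\widehat X_\nu=UU^\top$ for some $U\in\R^{n\times r}$, with rows $u_i^\top$. We rotate $U$ so that $\bar U^\top U$ is symmetric and positive semidefinite. This is the Procrustes alignment.

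Let $\eta_i\in\R^K$ hold the centered and scaled numbers of neighbors of node $i$ in each block:
\[
\eta_{ib}=\frac1\Delta\sum_{j:\,y_j=b}(A_{ij}-\bar A_{ij}).
\]
Put $\Psi=\frac1w\sum_{v=0}^{w-1}T^v$ and $\kappa_{ab}=(\bar P_{ab}+\bar Q_{ab})s'(M_{ab})$. Define $H_a\in\R^{r\times r}$, and define $J_a\in\R^{r\times K}$ through its columns $J_ae_l$, by
\[
H_a=\bar\mu I+\sum_b\gamma_b\kappa_{ab}\,x_bx_b^\top,\qquad
J_ae_l=\sum_b\big[\Psi_{lb}\,s(-M_{ab})-k\gamma_b\delta_b\,s(M_{ab})\big]x_b .
\]

\begin{theorem}[Gaussian limits]\label{thm:clt}
Under Assumption~\ref{ass}, for fixed $0<\nu<\nu_*$ with $r_\nu=r_\nu^+$,
\begin{equation}\label{eq:expansion}
\frac1n\sum_{i=1}^n\big\|u_i-x_{y_i}-H_{y_i}^{-1}J_{y_i}\eta_i\big\|=O_P(1/\Delta).
\end{equation}
For any given node $i$ of block $a$,
\[
\sqrt\Delta\,(u_i-x_a)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\ H_a^{-1}J_a\Lambda_aJ_a^\top H_a^{-1}\big),\qquad
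\Lambda_a=\diag\big(\gamma_bB_{ab}(1-\rho_\infty B_{ab})\big)_{b\in[K]} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}. The linearized equations of different nodes interact only through the block means of the errors and through the multiplier. We show that both are of second order.

The equation $\bar S\bar U=0$ gives $J_a(\gamma_bB_{ab})_{b\in[K]}=\bar\mu x_a$. The limiting covariance is therefore nonzero whenever $x_a\ne0$, and $\Delta^{-1/2}$ is the exact scale of the fluctuations. In particular, for these budgets the clusters shrink in the logarithmic regime too, at the slow rate $(\ln n)^{-1/2}$.

\section{Concluding remarks}\label{sec:concl}

The low rank of the Grammian of an expected SBM graph survives sampling when the budget is below $\nu_*$, and it is destroyed when the budget is above $\nu_*$. In the first case the embedding vectors have Gaussian fluctuations, provided that $r_\nu=r_\nu^+$. In the second case the rank is of order $n^{7/10}$ for each fixed finite budget in the linear regime.

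Some cases are not covered. For sparse graphs we prove only that the supercritical rank diverges, and we do not expect the exponent $1/16$ to be optimal. In the linear regime we do not treat budgets that tend to $\nu_*$, or budgets between $c_0\sqrt n$ and $C_1\sqrt n$. We have also not determined the distribution of the leading coordinates above the transition.

\appendices
\section{}

Let $\Pi$ be the orthogonal projection onto the block-constant vectors, and let $\Pp=I-\Pi$. For a set of nodes $\mathcal I$, let $\one_{\mathcal I}$ be its indicator vector and let $I_{\mathcal I}=\diag(\one_{\mathcal I})$. For block $a$ we write $\one_a$ and $I_a$. If $Z$ is bounded and block-constant, then $F\circ Z=\sum_{a,b}Z_{ab}I_aFI_b$ for every $F$. Hence
\begin{equation}\label{eq:block}
\|F\circ Z\|\lesssim\|F\|,\qquad \Pp(F\circ Z)\Pp=(\Pp F\Pp)\circ Z .
\end{equation}
We put $g_{ab}(t)=\bar Q_{ab}s(t)-\bar P_{ab}s(-t)$, so that $\bar G(X)_{ij}=g_{y_iy_j}(X_{ij})$.

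\subsection{Proofs of Propositions~\ref{prop:pop} and~\ref{prop:conj}}\label{app:pop}

The following lemma is the source of the bound $K-1$, both in the population and in the sample.

\begin{lemma}\label{lem:jensen}
For all $C',\mu_0>0$ there is $c>0$ with the following property. If $X_0\succeq0$ is block-constant, $\|X_0\|_{\max}\le C'$, and $\mu\ge\mu_0$, then $\|\bar G(X_0)+\mu n\Pi\|\ge cn$.
\end{lemma}

\begin{proof}
Let $M^0\succeq0$ be the matrix of values of $X_0$, and suppose that the norm is at most $tn$. The matrix inside the norm is block-constant, so its entries are $O(t)$. The values of $n\Pi$ are $1/\gamma_a$ for $a=b$ and $0$ otherwise. Thus $g_{ab}(M^0_{ab})\le Ct$ for all $a,b$, and $g_{aa}(M^0_{aa})\le Ct-\mu_0$.

The function $g_{ab}$ vanishes at $\ell_{ab}=\ln(\bar P_{ab}/\bar Q_{ab})$. On bounded sets its derivative lies between two positive constants. For small $t$ it follows that $M^0_{ab}\le\ell_{ab}+Ct$ and $M^0_{aa}\le\ell_{aa}-c$.

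The numbers $\omega_a=\gamma_a\delta_a$ sum to $1$. Jensen's inequality gives
\[
\sum_{a,b}\omega_a\omega_b\ell_{ab}\le\ln\Big(\frac1k\sum_{a,b}\gamma_a\gamma_b\bar P_{ab}\Big)=-\ln k\le0 .
\]
Therefore $0\le\omega^\top M^0\omega\le Ct-c\sum_a\omega_a^2$. This is false for small $t$.
\end{proof}

\noindent{\bf Proposition~\ref{prop:pop}, Part 1).} The map $X\mapsto\Pi X\Pi$ averages $X$ over each pair of blocks. It preserves positive semidefiniteness and does not increase the trace. By Jensen's inequality it does not increase $\bar f$. The unique minimizer is therefore block-constant. On block-constant matrices, $\bar f/n^2$ and $\tr/n$ are functions of the $K\times K$ matrix of values alone.

By \eqref{eq:kkt}, $\nu_*=0$ if and only if $\bar Q-\bar P\succeq0$. The symmetric matrix $T_s=\diag(\omega)^{1/2}T\diag(\omega)^{-1/2}$ is congruent to $B$. Its spectrum lies in $[-1,1]$, and it has the simple eigenvalue $1$ with eigenvector $\sqrt\omega$. The matrix of values of $\bar Q-\bar P$ is congruent to $k\sqrt\omega\sqrt\omega^\top-\theta(T_s)$. Now $k\ge1$, $\theta>0$ on $(0,1]$, and $\theta\le0$ on $[-1,0]$. So this matrix is positive semidefinite exactly when $T_s$ has no second positive eigenvalue.

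\noindent{\bf Part 2).} If $\bar\mu=0$, then $\bar X_\nu=\bar X_\infty$, which is infeasible. Hence $\bar\mu>0$ and $\tr\bar X_\nu=\nu n$. The equation $\ip{\bar S}{\bar X_\nu}=0$ then determines $\bar\mu$. The kernel of $\bar S$ contains the range of $\bar X_\nu$ and lies in the range of $\Pi$, where $\bar S/n$ acts as a $K\times K$ matrix independent of $n$. If the kernel had dimension $K$, we would have $\bar G(\bar X_\nu)+\bar\mu n\Pi=0$. Lemma~\ref{lem:jensen} excludes this.

\noindent{\bf Part 3).} The case $K=2$ follows from Part 2. In a planted partition model, uniqueness makes $M$ invariant under permutations of the blocks. Since $M$ is nonzero and singular, it has rank $K-1$ unless $M=\nu\one\one^\top$. In that case $\bar G(\bar X_\nu)\one=n(ks(\nu)-s(-\nu))\one$ is a positive multiple of $\one$, which contradicts $\bar S\bar X_\nu=0$. \hfill$\square$

\medskip
\noindent{\bf Proposition~\ref{prop:conj}.} Here $n=2m$ and $\pi$ is uniform. The matrix $W$ has eigenvalue $1$ on $\one$ and eigenvalue $\lambda$ on $\chi$. On the range of $\Pp$ it has eigenvalue $\lambda'=-p/((m-1)p+mq)\in[-1,0)$. Thus
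\[
P=\one\one^\top+\theta(\lambda)\chi\chi^\top+n\theta(\lambda')\Pp,\qquad Q=k\one\one^\top,\qquad \theta(\lambda')\le0 .
\]
Let $X=\min\{\nu,\nu_1\}\chi\chi^\top$ and $t=\tanh(\min\{\nu,\nu_1\}/2)$. Then $2s(\pm X)=\one\one^\top\pm t\chi\chi^\top$. Using $\Pp\circ\chi\chi^\top=\Pp$, we obtain
\[
2G(X)=\big(k-1+t\theta(\lambda)\big)\one\one^\top-\big(\theta(\lambda)-(k+1)t\big)\chi\chi^\top-n(1-t)\theta(\lambda')\Pp .
\]
Put $\mu=(\theta(\lambda)-(k+1)t)/2$. Since $\tanh(\nu_1/2)=\theta(\lambda)/(k+1)$, we have $\mu>0$ for $\nu<\nu_1$ and $\mu=0$ otherwise. The matrix $G(X)+\mu nI$ is positive semidefinite and annihilates $\chi$. Hence \eqref{eq:kkt} holds. \hfill$\square$

\subsection{Estimates for the sampled graph}

Put $\eps=\Delta^{-1/2}$ and $N=A-\bar A$, and note that $1/n\lesssim\eps^2$. With high probability,
\begin{equation}\label{eq:regular}
c\Delta\le d_i\le C\Delta\quad\text{for all }i,\qquad \|N\|\le C_0\sqrt\Delta .
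\end{equation}
The degree bounds follow from Chernoff's inequality and a union bound. For the lower bound, use $\mathbb P(d_i\le t\,\mathbb Ed_i)\le\exp(-(1-t+t\ln t)\mathbb Ed_i)$ with $t$ small, together with Assumption~\ref{ass}. The norm bound follows from \cite[Theorem~5.2]{lr}: if edges are independent with probabilities at most $d/n$, and $d\ge c\ln n$, then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/n$. From now on we assume \eqref{eq:regular} and take $n$ large.

\begin{lemma}\label{lem:coef}
The following estimates hold.
\begin{enumerate}
\item $Q_{ij}\asymp1$, $0\le P_{ij}\lesssim n\eps^2$, and every row sum of $P+Q$ is $O(n)$.
\item $\|W-\bar W\|\lesssim\eps$ and $\|P-\bar P\|+\|Q-\bar Q\|\lesssim n\eps$.
\item $\|\Pp(P-n\eps^2N/w)\Pp\|+\|\Pp Q\Pp\|\lesssim n\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $\pi_i\asymp1/n$ and each $W^v$ is stochastic with entries $O(1/\Delta)$.

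From $\|N\one\|\lesssim\sqrt{n\Delta}$ we get $\vol=n\Delta(1+O(\eps))$ and $\|\pi-\bar\pi\|\lesssim\eps/\sqrt n$. This gives both statements about $Q$. Next,
\[
W-\bar W=D^{-1}N+(D^{-1}-\bar D^{-1})\bar A .
\]
The first term has operator norm $O(\eps)$ and the second has Frobenius norm $O(\eps)$. Part 2 now follows from $\|\bar W\|\lesssim1$ and $P=\frac{n^2}{w\,\vol}\sum_{v=1}^wAW^{v-1}$.

For Part 3, note that $\Pp A=\Pp N$. For $v\ge2$ we have $\Pp AW^{v-1}\Pp=\Pp NW^{v-2}D^{-1}N\Pp$, which has norm $O(1)$. For $v=1$, use $n^2/\vol=n\eps^2(1+O(\eps))$.
\end{proof}

The second smallest singular value of $I-\bar W$ is bounded away from zero. By Part 2, the kernel of $I-W$ has dimension one. The graph is therefore connected, as \eqref{eq:PQ} requires.

We record three further facts. First, $ts(-t)\le1$ for all real $t$, so $-G(X)_{ij}X_{ij}\le P_{ij}+Q_{ij}$. Summing over $j$ shows that, for symmetric $X$ and $\mu>0$,
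\begin{equation}\label{eq:row}
(G(X)+\mu nI)X=0\quad\Longrightarrow\quad X_{ii}\le C/\mu\ \text{ for all }i .
\end{equation}

Second, write $\bar X=\bar X_\nu$ and $E=G(\bar X)-\bar G(\bar X)$. Lemma~\ref{lem:coef} and \eqref{eq:block} give
\begin{equation}\label{eq:E}
E=-\frac{n\eps^2}{w}\,N\circ s(-\bar X)+R,\qquad \|E\|+\|R\|\lesssim n\eps,\qquad \|\Pp R\Pp\|\lesssim n\eps^2 .
\end{equation}

Third, define $h(Y)=\sum_{i,j}\min\{Y_{ij}^2,|Y_{ij}|\}$. For bounded $t_0$, the function $\sigma$ exceeds its tangent at $t_0$ by at least $c\min\{(t-t_0)^2,|t-t_0|\}$. Apply this to the $Q$ terms of $f$, and apply convexity to the $P$ terms. If $X$ is feasible and $Y=X-\bar X$, then $\ip{\bar G(\bar X)}{Y}\ge0$ by optimality of $\bar X$. We obtain
\begin{equation}\label{eq:basic}
f(X)-f(\bar X)\ \ge\ \ip EY+c\,h(Y).
\end{equation}

The next lemma controls the noise at an embedding that may itself depend on the graph.

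\begin{lemma}\label{lem:schur}
Fix $d$, a bounded subset of $\R^d$, and a smooth function $\varphi:\R^d\times\R^d\to\R$. Let $U,U'\in\R^{n\times d}$ have all their rows in that subset, and put $\varphi[U]_{ij}=\varphi(u_i,u_j)$. For every $F\in\R^{n\times n}$,
\[
\|F\circ\varphi[U]\|\le C\|F\|,\qquad
\big\|\big(F\circ(\varphi[U]-\varphi[U'])\big)\one\big\|_1\le C\sqrt n\,\|F\|\,\|U-U'\|_F .
\]
\end{lemma}

\begin{proof}
Multiply $\varphi$ by a smooth cutoff and apply Fourier inversion. On the relevant set,
\[
\varphi(u,u')=\int e^{\mathrm i\alpha^\top u}\,e^{\mathrm i\beta^\top u'}\,\widehat\varphi(\alpha,\beta)\,d\alpha\,d\beta ,
\]
where $\widehat\varphi$ decays faster than every power. Let $D_\alpha=\diag(e^{\mathrm i\alpha^\top u_i})$, and define $D'_\alpha$ from $U'$ in the same way. These matrices are unitary, and $F\circ\varphi[U]=\int D_\alpha FD_\beta\,\widehat\varphi$. This proves the first bound. For the second, write
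\[
D_\alpha FD_\beta\one-D'_\alpha FD'_\beta\one=D_\alpha F(D_\beta-D'_\beta)\one+(D_\alpha-D'_\alpha)FD'_\beta\one .
\]
By the Cauchy--Schwarz inequality, the $\ell_1$ norm of this vector is at most $(\|\alpha\|+\|\beta\|)\sqrt n\,\|F\|\,\|U-U'\|_F$. Integrate against $|\widehat\varphi|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Throughout, $X=\widehat X_\nu$, $\bar X=\bar X_\nu$, $Y=X-\bar X$, $r=\rank X$, and $\mu$ is a multiplier for $X$ in \eqref{eq:kkt}.

\medskip
\noindent{\bf Part 1)}

\noindent{\bf Step 1.} We show that $\mu\ge c$. If $Z$ is bounded and block-constant, then $\|\sigma(\pm Z)\|_*\lesssim n$. Hence $f(Z)=\bar f(Z)+O(n^2\eps)$ by Lemma~\ref{lem:coef}. Also $\|Y\|_*\lesssim n$, so \eqref{eq:basic} gives $f(X)\ge f(\bar X)-Cn^2\eps$. Since $X$ minimizes $f+\mu n\tr$,
\[
\mu\nu_*n^2\ \ge\ f(X)-f(\bar X_\infty)\ \ge\ \bar f(\bar X_\nu)-\bar f(\bar X_\infty)-Cn^2\eps\ \ge\ cn^2 .
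\]

\noindent{\bf Step 2.} Let $U\in\R^{n\times K}$ be a global minimizer of the coercive function $f(UU^\top)+\mu n\|U\|_F^2$. We show that $\rank U\le K-1$.

Put $X_1=UU^\top$. Stationarity gives $(G(X_1)+\mu nI)U=0$. By \eqref{eq:row}, the rows $u_i$ are bounded. Lemma~\ref{lem:schur} with $\varphi(u,u')=s(\pm u^\top u')$ then yields
\begin{equation}\label{eq:Gclose}
\|G(X_1)-\bar G(X_1)\|\lesssim n\eps .
\end{equation}
Consequently $\|(\bar G(X_1)/n+\mu I)U\|_F\lesssim\eps\sqrt n$. Row $i$ of this matrix is $\nabla\Phi_{y_i}(u_i)$, where
\[
\Phi_a(x)=\frac1n\sum_j\big[\bar P_{ay_j}\sigma(x^\top u_j)+\bar Q_{ay_j}\sigma(-x^\top u_j)\big]+\frac\mu2\|x\|^2 .
\]
Each $\Phi_a$ is $\mu$-strongly convex. So $u_i$ is within $\|\nabla\Phi_{y_i}(u_i)\|/\mu$ of the minimizer of $\Phi_{y_i}$, and that minimizer depends only on the block. Therefore $\|U-\Pi U\|_F\lesssim\eps\sqrt n$.

The matrix $X_0=\Pi X_1\Pi$ is bounded, block-constant, and positive semidefinite, and $\|X_1-X_0\|_F\lesssim n\eps$. The functions $g_{ab}$ are Lipschitz, so \eqref{eq:Gclose} gives $\|G(X_1)-\bar G(X_0)\|\lesssim n\eps$.

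Suppose that $\rank U=K$. Then $-\mu n$ is an eigenvalue of $G(X_1)$ of multiplicity at least $K$. By Weyl's inequality, $\bar G(X_0)$ has $K$ eigenvalues within $Cn\eps$ of $-\mu n$. They are nonzero, so they are all of its eigenvalues on the range of $\Pi$. Thus $\|\bar G(X_0)+\mu n\Pi\|\lesssim n\eps$, which contradicts Lemma~\ref{lem:jensen}.

\noindent{\bf Step 3.} We show that $X=X_1$. Choose a unit vector $e\in\R^K$ with $Ue=0$. For $v\in\R^n$, the Grammian of $U+tve^\top$ is $X_1+t^2vv^\top$. Letting $t\to0$ and using the minimality of $U$, we get $v^\top(G(X_1)+\mu nI)v\ge0$. Hence $X_1$ minimizes $f+\mu n\tr$ over $\mathbb S^n_+$, and $X=X_1$ by strict convexity. In particular, $\|X\|_{\max}\le C$ and $r\le K-1$.

\noindent{\bf Step 4.} The entries of $Y$ are bounded and $\rank Y\le2K$. Since $f(X)\le f(\bar X)$, inequality \eqref{eq:basic} gives
\[
\|Y\|_F^2\lesssim h(Y)\lesssim\|E\|\,\|Y\|_*\lesssim n\eps\,\|Y\|_F .
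\]
So $\|Y\|_F\lesssim n\eps$, which is the stated rate. With \eqref{eq:Gclose}, it implies $\|G(X)-\bar G(\bar X)\|\lesssim n\eps$.

Both trace constraints are active. Hence $\mu=-\ip{G(X)}{X}/(\nu n^2)$, and the same formula with bars gives $\bar\mu$. It follows that
\begin{equation}\label{eq:mu}
|\mu-\bar\mu|\lesssim\eps,\qquad \|S-\bar S\|\lesssim n\eps .
\end{equation}
The nonzero eigenvalues of $\bar X$ and of $\bar S$ are at least $cn$. Weyl's inequality gives $r_\nu\le r\le\dim\ker S\le r_\nu^+$.

\medskip
\noindent{\bf Part 2)}

Now $\bar X=\bar X_\infty$.

\noindent{\bf Step 1.} We construct a direction in which $f$ decreases. Put $N'=\Pp N\Pp$ and $Y_0=\Pp+\eps N'/C_0$. By \eqref{eq:regular}, $0\preceq Y_0\preceq2\Pp$. The entries of $N'$ are bounded, so the off-diagonal entries of $Y_0$ are $O(\eps)$.

Each edge contributes at least a constant to $\|N\|_F^2$, and $N-N'$ has rank at most $2K$ and norm $O(\sqrt\Delta)$. Hence $\|N'\|_F^2\gtrsim n\Delta$. By \eqref{eq:block},
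\[
\ip{N\circ s(-\bar X)}{Y_0}=\tr\big(N'\circ s(-\bar X)\big)+\frac\eps{C_0}\ip{N'\circ s(-\bar X)}{N'}\ \ge\ \frac{cn}\eps-Cn .
\]
Since $\bar G(\bar X)$ is block-constant, \eqref{eq:E} gives $\ip{G(\bar X)}{Y_0}=\ip E{Y_0}\le-cn^2\eps$. Lemma~\ref{lem:coef} gives $\sum_{i,j}(P+Q)_{ij}(Y_0)_{ij}^2\lesssim n^2\eps^2$. As $\sigma''\le1/4$, for all $t\ge0$ we have
\begin{equation}\label{eq:test}
f(\bar X+tY_0)\le f(\bar X)-ctn^2\eps+Ct^2n^2\eps^2 .
\end{equation}
The choice $t=(\nu-\nu_*)/2$ is feasible. Combining it with \eqref{eq:basic} and $|\ip EY|\lesssim n^2\eps$, we obtain
\begin{equation}\label{eq:gain2}
-\ip EY\gtrsim n^2\eps,\qquad h(Y)\lesssim n^2\eps .
\end{equation}
The stated bound on $\|Y\|_1$ follows from $\|Y\|_1\le n\sqrt{h(Y)}+h(Y)$.

\noindent{\bf Step 2.} We bound the diagonal of $X$. For any constant $t$, the minimality of $X$ for $f+\mu n\tr$, together with \eqref{eq:basic} and \eqref{eq:test}, gives
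\[
\mu(\nu_*+2t)n^2\ \ge\ f(X)-f(\bar X+tY_0)\ \ge\ (ct-C-Ct^2\eps)\,n^2\eps .
\]
A large constant $t$ shows that $\mu\gtrsim\eps$. By \eqref{eq:row}, $X_{ii}\lesssim1/\eps$ for all $i$.

\noindent{\bf Step 3.} Let $\mathcal I=\{i:X_{ii}>\eps^{-3/4}\}$ and $Y_1=I_{\mathcal I}YI_{\mathcal I}$. We show that $\ip E{Y_1}=o(n^2\eps)$. The trace bound gives $|\mathcal I|\le\beta n$, where $\beta=\nu\eps^{3/4}$.

There are at most $\exp(C\beta n\ln\Delta)$ pairs of node sets $\mathcal J,\mathcal J'$ of size at most $\beta n$. For each pair, $\one_{\mathcal J}^\top N\one_{\mathcal J'}$ has variance $O(\beta^2n\Delta)$ and mean $O(\beta n)$. Also $\beta\Delta/\ln\Delta\to\infty$. By Bernstein's inequality and a union bound, with high probability
\[
\max_{|\mathcal J|,|\mathcal J'|\le\beta n}\big|\one_{\mathcal J}^\top N\one_{\mathcal J'}\big|\lesssim n\beta^{3/2}\sqrt{\Delta\ln\Delta}.
\]
Grothendieck's inequality implies that $|\ip FZ|\le C\max_iZ_{ii}\cdot\max_{\mathcal J,\mathcal J'}|\one_{\mathcal J}^\top F\one_{\mathcal J'}|$ for every real $F$ and every $Z\succeq0$ (see \cite{gv}). Apply it to $Z=X$ and to the $K^2$ matrices $F=I_aI_{\mathcal I}NI_{\mathcal I}I_b$. This gives
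\[
n\eps^2\,\big|\ip{N\circ s(-\bar X)}{I_{\mathcal I}XI_{\mathcal I}}\big|\lesssim n^2\beta^{3/2}\sqrt{\ln\Delta}=o(n^2\eps).
\]
Since $\|\Pi I_{\mathcal I}\|\lesssim\sqrt\beta$, estimate \eqref{eq:E} gives $\|I_{\mathcal I}RI_{\mathcal I}\|\lesssim n\eps(\sqrt\beta+\eps)$. So $\ip R{I_{\mathcal I}XI_{\mathcal I}}=o(n^2\eps)$. Finally, $|\ip E{I_{\mathcal I}\bar XI_{\mathcal I}}|\lesssim n^2\eps\beta$. These three bounds prove the claim.

\noindent{\bf Step 4.} The matrix $Y-Y_1$ has rank at most $2(r+K)$. Its entries are $O(\eps^{-7/8})$, because $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$. Hence $\|Y-Y_1\|_F^2\lesssim\eps^{-7/8}h(Y)\lesssim n^2\eps^{1/8}$. By \eqref{eq:gain2} and Step 3,
\[
n^2\eps\ \lesssim\ |\ip E{Y-Y_1}|\ \lesssim\ n\eps\,\sqrt{r+K}\;n\eps^{1/16}.
\]
Thus $r+K\gtrsim\eps^{-1/8}=\Delta^{1/16}$.

\medskip
\noindent{\bf Preparation for Parts 3) and 4)}

Now $\rho$ is constant and $n\eps^2=1/\rho$. The entries of $P$, $Q$, and $E$ are bounded. We have $\bar X=\bar X_\infty$, and so $\bar G(\bar X)\succeq0$.

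Let $N^\circ$ be $N$ with its $i$th diagonal entry replaced by an independent centered Bernoulli variable with parameter $\rho B_{y_iy_i}$. Then $\|N^\circ-N\|\le1$. Put
\[
\Gamma=\frac1{w\rho}\,N^\circ\circ s(-\bar X),
\]
and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. For any $F$, the matrix $F-\Pp F\Pp$ has rank at most $2K$. Hence $\|F\|_F\lesssim\|F\|+\sqrt n\,\|\Pp F\Pp\|$. Lemma~\ref{lem:coef} and \eqref{eq:E} now give
\begin{equation}\label{eq:dense}
\|\Pp(E+\Gamma)\Pp\|\lesssim1,\qquad
\|E+\Gamma\|_F+\Big\|P-\bar P-\frac{N^\circ}{w\rho}\Big\|_F+\|Q-\bar Q\|_F\lesssim\sqrt n .
\end{equation}

\begin{lemma}[Spacing at the spectral edge]\label{lem:edge}
With high probability, $\lambda_1\asymp\sqrt n$, and
\[
\lambda_1-\lambda_t\asymp\sqrt n\,(t/n)^{2/3}\qquad\text{for all }\sqrt n\le t\le n .
\]
\end{lemma}

\begin{proof}
We use the following consequence of \cite[Corollary~1.10 and Theorem~4.1]{aek}. Let a real symmetric matrix have independent, centered entries on and above the diagonal, bounded by $C/\sqrt n$, with variances $V_{ij}\asymp1/n$. Suppose that the solution of
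\[
-1/m_i(z)=z+\sum_jV_{ij}m_j(z),\qquad \operatorname{Im}z>0,\quad \operatorname{Im}m_i(z)>0,
\]
is uniformly bounded. Let $\varrho$ be the symmetric probability measure with Stieltjes transform $\frac1n\sum_im_i$, and let $e_+\asymp1$ be the right end of its support. Then the density of $\varrho$ at $e_+-u$ is of order $\sqrt u$ for small $u>0$. Moreover, with high probability, no eigenvalue exceeds $e_++n^{-1/2}$, and the number of eigenvalues in every half-line $\mathcal L$ is $n\varrho(\mathcal L)+O(n^{1/3})$.

For $\Gamma/\sqrt n$ we have $V_{ij}=v_{y_iy_j}/n$ with fixed $v_{ab}>0$. The solution $m$ is unique, hence block-constant and independent of $n$. Taking imaginary parts gives $\operatorname{Im}m_a/|m_a|^2\ge\gamma_av_{aa}\operatorname{Im}m_a$, so $m$ is bounded. The result therefore applies.

It gives $\varrho([e_+-u,\infty))\asymp u^{3/2}$ for bounded $u>0$. Together with $\|\Gamma\|\lesssim\sqrt n$, this yields $|e_+-\lambda_1/\sqrt n|\lesssim n^{-4/9}$ and $e_+-\lambda_t/\sqrt n\asymp(t/n)^{2/3}$ for $t\ge\sqrt n$. For such $t$ we have $(t/n)^{2/3}\ge n^{-1/3}$, and the lemma follows.
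\end{proof}

For $\Omega\subset[n]^2$, let $Z_\Omega$ be the matrix $Z$ with its entries outside $\Omega$ set to zero. Put $\psi(t)=t\ln(en^2/t)$ and $\psi(0)=0$. This function is increasing on $[0,n^2]$, and $[n]^2$ has at most $e^{\psi(t)}$ subsets of size at most $t$.

\begin{lemma}[Low-rank matrices with deleted entries]\label{lem:mask}\hfill
\begin{enumerate}
\item For every $\Omega$, $d\ge1$, and $0<u\le1$, the set
\[
\mathcal C_{\Omega,d}=\{Z_\Omega:\ Z\in\R^{n\times n},\ \rank Z\le d,\ \|Z_\Omega\|_F\le1\}
\]
has a $u$-net in the Frobenius norm with at most $(6/u)^{4nd}$ points.
\item With high probability, for all $\Omega$, all $d\ge1$, and all $Z$ of rank at most $d$,
\[
|\ip\Gamma{Z_\Omega}|\le C\sqrt{nd+\psi(|\Omega^c|)}\ \|Z_\Omega\|_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Omega$ is nonempty. Let $\mathcal Z$ be the Zariski closure of the image of the quadratic map $(U,V)\mapsto(UV^\top)_\Omega$ on complex $n\times d$ matrices. It is an irreducible cone of complex dimension $p\le2nd$, and it contains $\mathcal C_{\Omega,d}$.

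Its degree is at most $2^p$. Indeed, a generic affine subspace of codimension $p$ meets $\mathcal Z$ in $\deg\mathcal Z$ points, all of which lie in the image of the map. Their preimage is defined by $p$ quadratic equations. By B\'ezout's inequality, it has at most $2^p$ irreducible components.

We use two classical facts about the $2p$-dimensional volume of such a cone \cite{chirka}. Let $b_p(t)$ be the volume of a ball of radius $t$ in $\mathbb C^p$. The part of $\mathcal Z$ within distance $t$ of the origin has volume $(\deg\mathcal Z)\,b_p(t)$. The part within distance $t$ of any point of $\mathcal Z$ has volume at least $b_p(t)$; this is Lelong's inequality.

Consider a $u$-separated subset of $\mathcal C_{\Omega,d}$. The open balls of radius $u/2$ around its points are disjoint and lie within distance $3/2$ of the origin. So it has at most $2^p(3/u)^{2p}\le(6/u)^{4nd}$ points. A maximal such subset is a $u$-net. This proves Part 1.

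By Hoeffding's inequality, $Z\mapsto\ip\Gamma Z$ has sub-Gaussian increments in the Frobenius norm. The set $\mathcal C_{\Omega,d}$ contains $0$, and by Part 1 its entropy integral is $O(\sqrt{nd})$. Dudley's tail bound \cite[Theorem~8.1.6]{hdp} gives
\[
\mathbb P\Big(\sup_{Z\in\mathcal C_{\Omega,d}}|\ip\Gamma Z|>C(\sqrt{nd}+t)\Big)\le2e^{-t^2}.
\]
Take $t^2=n+\psi(|\Omega^c|)$ and sum over $\Omega$ and $d\le n$. The total is at most $2n(n^2+1)e^{-n}$. Part 2 follows by homogeneity.
\end{proof}

\noindent{\bf Part 3)}

Put $\tau=\nu-\nu_*$, $\xi=(\tau/\sqrt n)^{3/5}$, and $m=\lceil\xi n\rceil$. We must show that $r\asymp\xi n$. We have $\tau n=\xi^{5/3}n^{3/2}$ and $\xi\gtrsim n^{-3/10}$. By choosing $c_0$ small, we may assume that $\xi$ is below any given constant. The events and constants below depend neither on $\nu$ nor on this choice.

\noindent{\bf Step 1.} We prove that
\begin{equation}\label{eq:two}
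h(Y)\lesssim\xi^{7/3}n^2,\qquad -\ip EY\gtrsim\xi^{5/3}n^2 .
\end{equation}

The span of the top $m+K$ eigenvectors of $\Gamma$ meets the range of $\Pp$ in a space of dimension at least $m$. Let $Y_0$ be $\tau n/m$ times the orthogonal projection onto an $m$-dimensional subspace of that space. Then $\bar X+Y_0$ is feasible. By \eqref{eq:dense}, $\ip{G(\bar X)}{Y_0}=\ip E{Y_0}\le-\tau n(\lambda_{m+K}-C)$. The second derivatives of $f$ are bounded, and $\|Y_0\|_F^2=(\tau n)^2/m$. Lemma~\ref{lem:edge} therefore gives
\begin{equation}\label{eq:up}
f(X)-f(\bar X)\ \le\ -\tau n(\lambda_{m+K}-C)+C\frac{(\tau n)^2}m\ \le\ -\tau n\lambda_1+C\xi^{7/3}n^2 .
\end{equation}
Here we used $\tau n=o(\xi^{7/3}n^2)$. Since $\tau n\lambda_1\asymp\xi^{5/3}n^2$ and $\xi$ is small, \eqref{eq:basic} and \eqref{eq:up} prove the second estimate in \eqref{eq:two}.

For the first estimate, use \eqref{eq:dense} to choose $\lambda_+=\lambda_1+C$ with $\Pp(E+\lambda_+I)\Pp\succeq0$. Put $L=E-\Pp E\Pp+\lambda_+\Pi$. Since $\Pp\bar X=0$ and $\tr Y\le\tau n$,
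\begin{equation}\label{eq:low}
\ip EY=\ip LY+\ip{\Pp(E+\lambda_+I)\Pp}{X}-\lambda_+\tr Y\ \ge\ \ip LY-\tau n\lambda_+ .
\end{equation}
The matrix $L$ has rank at most $3K$, so $\|L\|_F\lesssim\sqrt n$.

We also have $\|L\|_{\max}=o(1)$ with high probability. To see this, note that $\max_i\|\eta_i\|=o(1)$ by Hoeffding's inequality. Hence $n\pi_i=\delta_{y_i}+o(1)$ uniformly in $i$, and $(W-\bar W)x$ is uniformly $o(1)$ for every bounded block-constant vector $x$. Since $W$ is stochastic, induction on $v$ gives the same for $(W^v-\bar W^v)x$. By \eqref{eq:PQ}, the average of any row of $E$ over any block is $o(1)$. This says that $\|E\Pi\|_{\max}=o(1)$. The claim follows from $L=E\Pi+\Pi E-\Pi E\Pi+\lambda_+\Pi$.

Splitting the entries of $Y$ at absolute value $1$, we get $|\ip LY|\le C\sqrt{n\,h(Y)}+o(1)h(Y)$. Now \eqref{eq:basic}, \eqref{eq:up}, and \eqref{eq:low} give
\[
h(Y)\lesssim\xi^{7/3}n^2+\tau n+n\lesssim\xi^{7/3}n^2 .
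\]

\noindent{\bf Step 2.} We prove the upper bound on $r$. We may assume that $r\ge\xi n$. By \eqref{eq:kkt}, the $r$ largest eigenvalues of $-G(X)$ all equal $\mu n$. Let $\lambda'_1\ge\dots\ge\lambda'_n$ be the eigenvalues of $\Gamma-\bar G(\bar X)$. We have $|G(X)_{ij}-G(\bar X)_{ij}|\lesssim\min\{|Y_{ij}|,1\}$. The Hoffman--Wielandt inequality, \eqref{eq:dense}, and \eqref{eq:two} give
\begin{equation}\label{eq:hw}
\sum_{t=1}^r(\lambda'_t-\mu n)^2\ \le\ \|G(X)-G(\bar X)+E+\Gamma\|_F^2\ \lesssim\ h(Y)+n\ \lesssim\ \xi^{7/3}n^2 .
\end{equation}

The matrix $\bar G(\bar X)$ is positive semidefinite of rank at most $K$, so $\lambda_{t+K}\le\lambda'_t\le\lambda_t$. Let $\alpha>0$ be a small constant. By Lemma~\ref{lem:edge},
\[
\lambda'_t\ge\lambda_1-C\sqrt n\,(\alpha r/n)^{2/3}\quad(t\le\alpha r),\qquad
\lambda'_t\le\lambda_1-c\sqrt n\,(r/n)^{2/3}\quad(r/2\le t\le r).
\]
For $\alpha$ small enough, a gap of order $\sqrt n\,(r/n)^{2/3}$ separates these two groups. All members of one group are then at least half of this gap away from $\mu n$. So the left side of \eqref{eq:hw} is at least $c\,rn\,(r/n)^{4/3}=c\,(r/n)^{7/3}n^2$. Hence $r\lesssim\xi n$.

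\noindent{\bf Step 3.} We prove the lower bound on $r$. Let $\Omega=\{(i,j):|Y_{ij}|\le1\}$. Each of $\|Y_\Omega\|_F^2$, $\|Y_{\Omega^c}\|_1$, and $|\Omega^c|$ is at most $h(Y)$. Write
\[
-\ip EY=\ip\Gamma{Y_\Omega}-\ip{E+\Gamma}{Y_\Omega}-\ip E{Y_{\Omega^c}} .
\]
Bound the first term by Lemma~\ref{lem:mask} with $d=r+K$, the second by \eqref{eq:dense}, and the third by $\|E\|_{\max}\le C$. This gives
\[
-\ip EY\ \lesssim\ \sqrt{n(r+K)+\psi(|\Omega^c|)}\,\sqrt{h(Y)}+h(Y).
\]
Insert \eqref{eq:two} and divide by $n^2$:
\[
\xi^{5/3}\ \lesssim\ \xi^{7/6}\sqrt{\frac{r+K}n}+\xi^{7/3}\sqrt{\ln(1/\xi)} .
\]
For small $\xi$, the last term can be absorbed into the left side. Hence $r+K\gtrsim\xi n$, and so $r\gtrsim\xi n$.

\medskip
\noindent{\bf Part 4)}

\noindent{\bf Step 1.} We show that $\bar G(X)$ is strongly correlated with the noise. If $\mu>0$, then $\tr X=\nu n$, and \eqref{eq:row} gives $\mu\lesssim1/\nu$. This bound also holds when $\mu=0$. Since $S\succeq0$,
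\[
\|G(X)\|_*\le\tr G(X)+2\mu n^2\lesssim n+n^2/\nu .
\]
Therefore $|\ip{G(X)}{N^\circ}|\lesssim n^{3/2}+n^2/C_1$.

From $f(X)\le f(0)\lesssim n^2$ and $Q_{ij}\ge c$, the positive entries of $X$ sum to $O(n^2)$. Since $\one^\top X\one\ge0$, it follows that $\|X\|_1\lesssim n^2$. In particular, $s(-X_{ij})\ge c$ for at least half of the pairs $(i,j)$. Every entry of $N^\circ$ has absolute value between $c$ and $1$. By \eqref{eq:dense},
\[
\Big\|G(X)-\bar G(X)+\frac1{w\rho}N^\circ\circ s(-X)\Big\|_F\lesssim\sqrt n .
\]
Take the inner product with $N^\circ$ and choose $C_1$ large. For a constant $c_1>0$ we obtain
\[
\ip{\bar G(X)}{N^\circ}\ge2c_1n^2 .
\]

\noindent{\bf Step 2.} We show that no matrix of small rank can achieve this. Let $t$ be a large constant, let $\Omega=\{(i,j):|X_{ij}|\le t\}$, and suppose that $r\le d$. Then $|\Omega^c|\lesssim n^2/t$ and $\|X_\Omega\|_F\le tn$. By Lemma~\ref{lem:mask}, $X_\Omega$ is within Frobenius distance $n/t$ of a member $Z$ of a deterministic family of size at most
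\[
\exp\big(Cn^2(\ln t)/t+Cnd\ln t\big).
\]
The functions $g_{ab}$ are bounded and Lipschitz, so $\|\bar G(X)-\bar G(Z)\|_1\lesssim n^2/t$. For large $t$ this gives $\ip{\bar G(Z)}{N^\circ}\ge c_1n^2$.

For each fixed $Z$, Hoeffding's inequality bounds the probability of this event by $e^{-c_2n^2}$, where $c_2>0$ does not depend on $t$. Choose $t$ large, and then take $d=\lfloor cn\rfloor$ with $c$ small. The family then has at most $e^{c_2n^2/2}$ members. With high probability none of them satisfies the inequality, so $r>d$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We work on the event \eqref{eq:regular}, on which Part 1 of Theorem~\ref{thm:rank} holds. Let $X=UU^\top$, and let $Z=U-\bar U$ have rows $z_i^\top$. We write $O_1(\eps^2)$ for a family of scalars or vectors $(e_i)_{i\le n}$ with $\frac1n\sum_i\|e_i\|=O_P(\eps^2)$.

\noindent{\bf Step 1.} We bound $Z$ by the standard Procrustes argument \cite{tu}. If $V,F\in\R^{n\times r}$ and $V^\top F$ is symmetric, then
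\begin{equation}\label{eq:proc}
\|VF^\top+FV^\top\|_F^2=2\tr(V^\top VF^\top F)+2\tr\big((V^\top F)^2\big)\ \ge\ 2\lambda_{\min}(V^\top V)\,\|F\|_F^2 .
\end{equation}
Take $V=U+\bar U$ and $F=Z$. The alignment gives $V^\top F=U^\top U-\bar U^\top\bar U$ and $V^\top V\succeq\bar U^\top\bar U\succeq cnI$. The left side of \eqref{eq:proc} equals $4\|X-\bar X\|_F^2$. Hence $\|Z\|_F\lesssim\eps\sqrt n$. In particular, $\bar U^\top U$ is invertible, so the aligned factor $U$ is unique.

\noindent{\bf Step 2.} We linearize the noise. By \eqref{eq:regular}, $\sum_i\|\eta_i\|^2\lesssim n\eps^2$. By Chebyshev's inequality, the average of $\eta_i$ over any block is $O_P((n\Delta)^{-1/2}+1/n)=O_P(\eps^2)$.

Call a vector $e$ \emph{balanced} if $\|e\|\lesssim\eps\sqrt n$ and $\|\Pi e\|=O_P(\eps^2\sqrt n)$. Let $x$ be block-constant with fixed values $x^{(b)}$. For $y_i=a$,
\[
(Wx)_i=\frac{\sum_b(\gamma_bB_{ab}+\eta_{ib})\,x^{(b)}}{\delta_a+\sum_b\eta_{ib}} .
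\]
The denominator is $d_i/\Delta\ge c$. So $((W-\bar W)x)_i$ is a linear form in $\eta_i$, with coefficients depending only on $a$, plus $O(\|\eta_i\|^2)$. Thus $(W-\bar W)x$ is balanced. The vectors $e^{(v)}=(W^v-\bar W^v)x$ satisfy
\[
e^{(v+1)}=(W-\bar W)\bar W^vx+(W-\bar W)e^{(v)}+\bar W\Pi e^{(v)} .
\]
By induction and Lemma~\ref{lem:coef}, they are all balanced.

For a balanced $e$, the vector $Ae/\Delta=Ne/\Delta+\bar A\Pi e/\Delta$ has norm $O_P(\eps^2\sqrt n)$. Also $\vol=n\Delta(1+O_P(\eps^2))$ and $\pi^\top\one_b=\gamma_b\delta_b+O_P(\eps^2)$. Apply these facts with $x=\one_b$ in $P=\frac{n^2}{w\,\vol}\sum_vAW^{v-1}$ and in $Q=kn^2\pi\pi^\top$. We obtain
\[
\frac1n\big((P-\bar P)\one_b\big)_i=\sum_l\eta_{il}\Psi_{lb}+O_1(\eps^2),\qquad
\frac1n\big((Q-\bar Q)\one_b\big)_i=k\gamma_b\delta_b\sum_l\eta_{il}+O_1(\eps^2).
\]
Hence row $i$ of $E\bar U/n$ is $-J_{y_i}\eta_i+O_1(\eps^2)$.

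Now apply the second bound of Lemma~\ref{lem:schur} to each coordinate of $\varphi(u,u')=s(\pm u^\top u')u'$, with $F=Q-\bar Q$ and $F=P-\bar P$. It shows that the rows of $(G(X)-\bar G(X))U/n$ and of $E\bar U/n$ differ by $O_1(\eps^2)$.

\noindent{\bf Step 3.} We linearize the equation $SU=0$. By Step 2, for $y_i=a$ it reads
\[
\frac1n\sum_jg_{ay_j}(u_i^\top u_j)\,u_j+\mu u_i=J_a\eta_i+O_1(\eps^2).
\]
Expand the summand around $(x_a,x_{y_j})$. The rows of $U$ are bounded, so the remainder is $O(\|z_i\|^2+\|z_j\|^2)$. The constant terms cancel because $\bar S\bar U=0$. Also $(\mu-\bar\mu)z_i=O_1(\eps^2)$ by \eqref{eq:mu}. Let $\tilde z_b$ be the average of $z_j$ over block $b$. Since $g'_{ab}(M_{ab})=\kappa_{ab}$, we get
\begin{gather}
H_az_i+q_a=J_a\eta_i+O_1(\eps^2),\label{eq:lin}\\
q_a:=\sum_b\gamma_b\big[\kappa_{ab}(x_a^\top\tilde z_b)\,x_b+g_{ab}(M_{ab})\,\tilde z_b\big]+(\mu-\bar\mu)x_a .\notag
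\end{gather}

\noindent{\bf Step 4.} We show that $q_a=O_P(\eps^2)$. Averaging \eqref{eq:lin} over block $a$ gives
\begin{equation}\label{eq:avg}
H_a\tilde z_a+q_a=O_P(\eps^2).
\end{equation}
Let $\zeta=\max_a\|\tilde z_a\|$. Some $x_a$ is nonzero, so \eqref{eq:avg} gives $|\mu-\bar\mu|\le C\zeta+O_P(\eps^2)$. Multiply \eqref{eq:avg} by $\gamma_a\tilde z_a^\top$ and sum over $a$. With $\tilde Z=\Pi Z$, the result is
\[
\frac12\sum_{a,b}\gamma_a\gamma_b\kappa_{ab}\big(x_a^\top\tilde z_b+\tilde z_a^\top x_b\big)^2
+\frac{\tr(\tilde Z^\top\bar S\tilde Z)}{n^2}
+(\mu-\bar\mu)\frac{\ip{\bar U}{Z}}n=O_P(\eps^2)\,\zeta .
\]
The matrix $\bar U^\top\tilde Z=\bar U^\top Z$ is symmetric. By \eqref{eq:proc}, the first term is at least $c\zeta^2$. The second term is nonnegative. For the third, $\|U\|_F^2=\|\bar U\|_F^2=\nu n$ gives $\ip{\bar U}Z=-\|Z\|_F^2/2=O(n\eps^2)$. Therefore
\[
\zeta^2\le O_P(\eps^2)\,\zeta+O_P(\eps^4).
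\]
It follows that $\zeta$, $\mu-\bar\mu$, and all the $q_a$ are $O_P(\eps^2)$. Since $H_a\succeq\bar\mu I$, equation \eqref{eq:lin} proves \eqref{eq:expansion}.

\noindent{\bf Step 5.} We pass to a single node. Permutations within blocks preserve the law of the graph and the event \eqref{eq:regular}. By uniqueness, they permute the rows of $U$ accordingly. Set the remainders in \eqref{eq:expansion} to zero outside \eqref{eq:regular}. They are then exchangeable within each block.

For any $t>0$, the probability that the remainder of node $i$ exceeds $t\eps$ in norm equals the expected fraction of such nodes in its block. By \eqref{eq:expansion}, this fraction tends to $0$ in probability, and hence in mean. So
\[
\sqrt\Delta\,(u_i-x_a)=H_a^{-1}J_a\sqrt\Delta\,\eta_i+o_P(1).
\]
The coordinates of $\Delta\eta_i$ are independent binomial variables, centered up to $O(1)$. Their variances are $\Delta((\Lambda_a)_{bb}+o(1))$. The central limit theorem gives $\sqrt\Delta\,\eta_i\xrightarrow{d}\mathcal N(0,\Lambda_a)$, which completes the proof. \hfill$\square$

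\end{document}
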